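# Learning Polytopes from Inexact Optimization with Optimal Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A polytope with $k$ vertices in $\mathbb R^d$ is often accessible only through a solver that maximizes linear objectives up to an error $\epsilon$. The known method for learning a general polytope to accuracy $\delta$ in this model makes a number of calls exponential in $1/\delta$, and needs $\epsilon$ to shrink like $1/\sqrt d$. We show that both features are unavoidable in Hausdorff distance: for large enough $k$ and $d$, the optimal number of calls is $\exp(\Theta((\log k+\epsilon^2d)/\delta^2))$. Both disappear when the objectives follow an arbitrary distribution and most of them have to be served. For this task we give a polynomial-time algorithm that returns $O(k)$ points, with a number of calls bounded independently of $d$ and $\epsilon$. It amplifies the solver's error by a logarithmic factor, and we prove that this factor is necessary. When $k$, $d$ and $1/\epsilon$ are polynomially related and $t$ exceeds an absolute constant, the best accuracy achievable with $k^t$ calls is $\Theta(\epsilon+\epsilon\log(1/\epsilon)/\log t)$.

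## 1 Introduction

Several learning problems ask for a few points that summarize a convex set, given a routine that approximately maximizes linear functions over it. In topic models and mixture models, the set is a latent polytope whose vertices are the parameters, and the routine is built from data (Bhattacharyya and Kannan, 2020). In multi-objective reinforcement learning, the set consists of the vector returns of all policies, and each call is a training run (Roijers et al., 2013). There one seeks a small portfolio of policies in which each user finds one that is nearly optimal for their preferences.

Bhattacharyya, Kannan and Kumar (2024) formalized the task as learning a $k$-vertex polytope from an approximate optimization oracle. Their random separating hyperplane theorem shows that the answers to random queries approximate the polytope within Hausdorff distance $\delta$. The guarantee has three limitations.

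- It takes $(dk)^{\mathrm{poly}(1/\delta)}$ calls. This leaves open whether a better analysis, or adaptive queries, could give a polynomial dependence on $1/\delta$.
- It returns all the answers, so the output is equally large.
- It requires an oracle error of order at most $1/\sqrt d$. They prove that this is necessary, up to a logarithm, for deterministic polynomial-time algorithms.

Polynomial bounds are known under stronger assumptions. Bhattacharyya and Kannan (2020) treat simplices in which each vertex is far from the affine hull of the others. Blum, Har-Peled and Raichel (2019) start from an explicit point set whose hull is $\epsilon$-approximated by $k$ of its points. They select $O(k/\epsilon^{2/3})$ points with error $O(\epsilon^{1/3})$, by a method that scans the whole set.

**Contributions.** We determine the complexity of the Hausdorff problem up to a constant in the exponent (Theorem 2). The exponential dependence on $1/\delta$ persists for adaptive randomized algorithms, exact oracles and well-separated vertices. On the other hand, the output can be reduced to $O(k\log k/\delta^2)$ points at a logarithmic cost in oracle accuracy (Corollary 1).

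Our main result concerns the distribution-free PAC form of the problem, in which the output must serve most directions drawn from an unknown distribution. We solve it in polynomial time with no separation assumption. We then characterize, up to constants, the trade-off between the number of calls and the accuracy (Theorem 1).

**Notation.** We write $\mathbb B$ for the Euclidean unit ball and $h_Q(u)=\max_{x\in Q}u\cdot x$ for the support function of a compact set $Q$. For a vector $w$ and an index set $H$, let $w(H)=\sum_{i\in H}w_i$, and let $\mathbf 1_H$ be the indicator vector of $H$. Positive and negative parts are $w^+$ and $w^-$. The letters $c,C$ denote positive absolute constants, which we do not optimize.

## 2 Problem setup

The unknown is a polytope $K=\operatorname{conv}\{v_1,\dots,v_k\}\subset\mathbb B\subset\mathbb R^d$, where the $v_j$ need not be distinct. The learner knows $k\ge3$, $d$ and $\epsilon\in(0,1/2]$.

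**Definition 1 ($\epsilon$-oracle).** Given $u\in\mathbb R^d$, an $\epsilon$-oracle returns a point $x$ such that
$$\operatorname{dist}(x,K)\le\epsilon\qquad\text{and}\qquad u\cdot x\ge h_K(u)-\epsilon\|u\|.$$
It may choose any such point, depending on the history.

This is the oracle of Bhattacharyya et al. (2024), normalized by the radius instead of the diameter. Every answer satisfies
$$|u\cdot x-h_K(u)|\le\epsilon\|u\|.\tag{1}$$

**Definition 2 (Covers).** A nonempty finite set $Q\subset K+\delta\mathbb B$ *$\delta$-covers* a direction $u\in\mathbb B$ if $h_Q(u)\ge h_K(u)-\delta$. It is a *$(\delta,\alpha)$-cover* for a distribution $\pi$ on $\mathbb B$ if the directions it $\delta$-covers have probability at least $1-\alpha$. It is a *uniform $\delta$-cover* if it $\delta$-covers all of $\mathbb B$.

A set is a uniform $\delta$-cover exactly when its convex hull is within Hausdorff distance $\delta$ of $K$.

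A learner has *budget* $q$ if it makes at most $q$ calls and returns at most $q$ points. It may be adaptive and randomized, and it may sample from $\pi$. Its output need not consist of oracle answers. We study two quantities:

- $\delta^*(q)$ is the infimum of the $\delta$ for which budget $q$ suffices to return a $(\delta,1/2)$-cover.
- $q^*(\delta)$ is the smallest budget that suffices to return a uniform $\delta$-cover.

In both cases, the learner must succeed with probability at least $2/3$ for every polytope, oracle and distribution.

**Remark 1 (Portfolios).** Let $X$ be the set of utility vectors of a model class. Suppose that $\operatorname{conv}X$ is within Hausdorff distance $\gamma$ of $K$. A solver over $X$ with suboptimality $\gamma'\|u\|$ is then a $(\gamma+\gamma')$-oracle for $K$. Our algorithms return only oracle answers, so their output is a portfolio of trained models.

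## 3 Bounds for a distribution of directions

For an integer $t\ge2$, set
$$D=\min\{k,d,1/\epsilon\},\qquad \Gamma_t=1+\frac{\log(D\log k)}{\log t}.$$
All proofs are in the Appendix.

### 3.1 Preliminary tool: merging directions

An oracle answer may be a mixture of many vertices, and may be useful for few directions other than the one queried. We therefore group directions and query the sum of each group. The support function is additive on directions that share an optimal vertex, and additivity can be tested with one call.

For a group $G$ of indices, write $u_G=\sum_{i\in G}u_i$. Let $x_G$ be the answer to $u_G$, and let $c_G=u_G\cdot x_G$.

> **Algorithm 1: `merge`**
>
> **Input:** $u_1,\dots,u_n\in\mathbb B$, integers $t\ge2$ and $R\ge1$.
>
> 1. Form the $n$ singleton groups and query each of them.
> 2. Perform $R$ rounds. In each round, start with an empty pool and process each current group $G$ as follows.
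>    - For each choice of $t-1$ groups in the pool, query their union $G'$ with $G$. Denoting these $t$ groups by $G_1,\dots,G_t$, test whether
>    $$c_{G'}\ge c_{G_1}+\dots+c_{G_t}-2\epsilon|G'|.\tag{2}$$
>    - At the first success, replace the $t$ groups by $G'$, and set $G'$ aside until the next round. If no test succeeds, add $G$ to the pool.
>
>    The groups left in the pool also pass to the next round.
>
> **Return:** the answers $x_G$ of the final groups.

**Lemma 1.** *Algorithm 1 makes at most $n+nR(ek)^{t-1}$ calls. Its output $Q$ satisfies*
$$|Q|\le(t-1)k+\frac n{t^R},\qquad \frac1n\sum_{i=1}^n\big(h_K(u_i)-h_Q(u_i)\big)\le(2R+1)\epsilon.$$

In particular, $t=2$ and $R>\log_2n$ give at most $k$ points.

Choosing a few solutions for many linear objectives is a segmentation problem in the sense of Kleinberg, Papadimitriou and Raghavan (2004). Algorithm 1 is an agglomerative method like that of Ward (1963), with the balanced merging schedule familiar from Bentley and Saxe (1980). The bound on the number of vertices is what guarantees that a cheap merge is always available.

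### 3.2 Covering strategy

The error in Lemma 1 grows with the number of rounds, so we run Algorithm 1 only on small subsamples. For a large enough constant $C$, define
$$\nu=\min\{k+1,\ d+1,\ \lceil\epsilon^{-2}\rceil\log_2k\},\qquad n_1=\lceil C\nu tk\log(tk)\rceil,\qquad R=\lceil\log_t(n_1/k)\rceil.$$
Since $\nu=O(D^2\log k)$, we have $R=O(\Gamma_t)$.

> **Algorithm 2: `cover`**
>
> **Input:** $u_1,\dots,u_n\in\mathbb B$, an integer $t\ge2$, and $\beta\in(0,1)$.
>
> 1. Query each $u_i$ and record the value $c_i=u_i\cdot x_i$. Set $U=\{1,\dots,n\}$ and $Q=\emptyset$.
> 2. While $|U|>\beta n$:
>    - Draw $n_1$ independent uniform indices from $U$. Run `merge` with $R$ rounds on these directions to obtain $Q'$.
>    - Let $U'=\{i\in U:h_{Q'}(u_i)<c_i-(8R+12)\epsilon\}$.
>    - If $|U'|\le|U|/2$, add $Q'$ to $Q$ and replace $U$ by $U'$.
>
> **Return:** $Q$.

**Proposition 1 (Cover of a given list).** *Algorithm 2 returns at most $tk\lceil\log_2(1/\beta)\rceil$ oracle answers. They $(8R+13)\epsilon$-cover all but at most $\beta n$ of the directions. The expected number of calls is*
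$$n+O\big(n_1R(ek)^{t-1}\log(2/\beta)\big).$$

**Proposition 2 (Cover of a distribution).** *Let $\alpha\in(0,1/2]$ and $m=tk\lceil\log_2(2/\alpha)\rceil$. Run Algorithm 2 with $\beta=\alpha/2$ on $n=\lceil C\nu m\log m/\alpha^2\rceil$ independent draws from $\pi$. It returns at most $m$ points. With probability at least $9/10$, they form a $(\delta,\alpha)$-cover with*
$$\delta=(8R+17)\epsilon=O(\epsilon\,\Gamma_t).$$

For $t=2$, the output has $O(k\log(2/\alpha))$ points. The expected number of calls is $O(k^3+k^2/\alpha^2)$, up to logarithms of $k$ and $1/\alpha$. The expected number of arithmetic operations is polynomial in $k$, $d$ and $1/\alpha$.

### 3.3 Complexity and accuracy

**Lower bound.** The factor $\Gamma_t$ comes from errors that accumulate along the merges. The next result shows that no other algorithm avoids it.

**Proposition 3 (Accuracy for a given budget).** *Assume that $\log k\le D^{1/40}$. For every integer $t\ge2$,*
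$$\delta^*(k^t)\ge c\,\epsilon\Big(1+\frac{\log D}{\log t}\Big).$$
*This holds even if the learner knows $\pi$.*

The hard polytope has about $\log D/\log t$ levels of random vertices. Each level is worse than the previous one by an offset of order $\epsilon$, but can serve larger groups of directions. Averages of vertices from later levels form a fixed set of decoys. With high probability, some decoy is a legal answer to any given query, so the random vertices stay hidden. Hiding a random instance behind a symmetric one is a standard device (Feige, Mirrokni and Vondrák, 2011; Singer and Vondrák, 2015). Here the loss accumulates over the levels while the oracle error does not.

**Optimal trade-off.** Propositions 2 and 3 together give our main result.

**Theorem 1.** *There is an absolute constant $t_0$ such that, if $\log k\le D^{1/40}$, then for every integer $t\ge t_0$,*
$$\delta^*(k^t)=\Theta\left(\epsilon\Big(1+\frac{\log\min\{k,d,1/\epsilon\}}{\log t}\Big)\right).$$

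Suppose that $k$, $d$ and $1/\epsilon$ are large and polynomially related. The best accuracy with a polynomial budget is then $\Theta(\epsilon\log(1/\epsilon))$. To reach a target $\delta$, the solver must therefore be run to precision of order $\delta/\log(1/\delta)$. Reaching accuracy $a\epsilon$, for a fixed $a\ge1$, requires budget $\exp(\epsilon^{-\Omega(1/a)})$.

## 4 Bounds in Hausdorff distance

We now require every direction to be covered. The following lemma analyzes the random probes of Bhattacharyya et al. (2024) at a general noise level. It holds simultaneously for all choices of answers, which will allow us to compress them.

**Lemma 2.** *Let $8\epsilon\le\delta\le1$. Draw $n=\lceil\exp(C(\log k+\epsilon^2d)/\delta^2)\rceil$ independent uniform unit vectors. With probability at least $9/10$, every set that $\epsilon$-covers all of them is a uniform $\delta$-cover.*

**Proposition 4 (Budget for a given accuracy).** *Let $\delta\le1/6$, $k\ge\delta^{-4}$ and $d\ge\delta^{-2}\log k$. Then*
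$$q^*(\delta)\ge\tfrac16\max\big\{k^{c/\delta^2},\ e^{c\epsilon^2d/\delta^2}\big\}.$$
*The first bound holds for an exact oracle and for polytopes in which each vertex is at distance at least $3\delta$ from the hull of the others. It also holds for the task of returning a list that contains a point within $\delta$ of each vertex.*

The hard instances have diameter between $1$ and $2$, so the bounds also apply under normalization by the diameter. Lemma 2 and Proposition 4 give the optimal exponent.

**Theorem 2.** *Let $8\epsilon\le\delta\le c$, $k\ge\delta^{-4}$ and $d\ge\delta^{-2}\log k$. Then*
$$\log q^*(\delta)=\Theta\Big(\frac{\log k+\epsilon^2d}{\delta^2}\Big).$$

Although the number of calls is exponential, the output can be small.

**Corollary 1.** *Let $\delta\le1$ and $\epsilon\Gamma_2\le c\min\{\delta,\sqrt{\log k/d}\}$. With probability at least $9/10$, one can compute a uniform $\delta$-cover made of $O(k\log k/\delta^2)$ oracle answers. The expected number of calls is $k^{O(1/\delta^2)}$, and the expected running time is polynomial in this number and in $d$.*

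## 5 Conclusion

Learning a polytope in Hausdorff distance needs exponentially many calls in $1/\delta$, and random queries achieve the optimal exponent up to a constant. Serving most of a distribution of objectives takes polynomial time, at the price of a logarithmic amplification of the solver's error that no polynomial budget removes.

Our bounds on this amplification match when $\log k\le D^{1/40}$. For larger $k$, we do not know the optimal dependence, and in particular whether the $\log\log k$ term in $\Gamma_t$ is needed. We have also not determined the smallest polynomial budget that achieves the optimal order of accuracy.

## 6 Appendix

### 6.1 Useful sampling inequalities

We use Hoeffding's inequality and the following standard facts.

- **(F1)** If $f$ ranges over an $r$-dimensional space of functions, the sets $\{f\ge0\}$ have VC dimension at most $r$ (Dudley, 1978).
- **(F2)** Unions of at most $m$ sets from a class of VC dimension at most $\nu$ have VC dimension at most $2\nu m\log_2(3m)$ (Blumer et al., 1989).
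- **(F3)** For a class of VC dimension at most $V\ge1$, a sample of size at least $CV/a^2$ estimates all its probabilities within $a$, with probability at least $9/10$ (Talagrand, 1994).
- **(F4)** A binomial variable with mean $\mu$ is at most $\mu-a$ with probability at most $e^{-a^2/(2\mu)}$.

**Lemma 3 (Rounding).** *There is a set $Y\subset K$ such that every oracle answer is within $2\epsilon$ of $Y$ and, for each fixed $\gamma$, the sets*
$$\{u\in\mathbb B:h_K(u)-u\cdot y\le\gamma\},\qquad y\in Y,$$
*have VC dimension at most $\nu$.*

*Proof.* First take $Y=K$. The functions $u\mapsto\gamma-h_K(u)+u\cdot y$ lie in a space of dimension at most $\min\{k,d\}+1$, and (F1) applies.

Alternatively, let $Y$ consist of the averages of $s=\lceil\epsilon^{-2}\rceil$ vertices. Given $z\in K$, sample $s$ independent vertices with mean $z$. Their average has expected squared distance at most $1/s$ from $z$, so $\operatorname{dist}(z,Y)\le\epsilon$. This is Maurey's argument (Pisier, 1981). The VC dimension is at most $\log_2|Y|\le s\log_2k$.

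Use the better of the two choices. ∎

### 6.2 Proof of the bounds for the covering algorithms

**Proof of Lemma 1.** Label each group $G$ by the first vertex that maximizes $u_G\cdot v$. Suppose that $G_1,\dots,G_t$ have the same label, and let $G'$ be their union. Then $h_K(u_{G'})=\sum_lh_K(u_{G_l})$. Since $\|u_G\|\le|G|$ for every group, (1) gives
$$c_{G'}\ge\sum_lh_K(u_{G_l})-\epsilon|G'|\ge\sum_lc_{G_l}-2\epsilon|G'|.$$
So test (2) succeeds. It follows that the pool never holds $t$ groups with the same label, and its size is at most $(t-1)k$. Processing one group takes at most $\binom{(t-1)k}{t-1}\le(ek)^{t-1}$ calls, which gives the bound on the number of calls.

If a round starts with $g$ groups and leaves $r$ of them in the pool, it ends with
$$\frac{g-r}t+r\le\frac gt+\Big(1-\frac1t\Big)(t-1)k$$
groups. Iterating gives the bound on $|Q|$.

Initially, $\sum_Gc_G\ge\sum_ih_K(u_i)-\epsilon n$. The groups created in one round are disjoint, so by (2) each round lowers $\sum_Gc_G$ by at most $2\epsilon n$. For the final groups, $\sum_ih_Q(u_i)\ge\sum_Gc_G$. This proves the error bound. ∎

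**Proof of Proposition 1.** Condition on the history before an iteration. By Lemma 1 and the choice of $R$, we have $|Q'|\le tk$.

The quantities $h_K(u_i)-h_{Q'}(u_i)+\epsilon$ are nonnegative, and their average over the subsample is at most $(2R+2)\epsilon$. By Markov's inequality, at least $3/4$ of the subsample satisfies $h_K-h_{Q'}\le(8R+7)\epsilon$.

Round $Q'$ to a set $Y'\subset Y$ using Lemma 3. At least $3/4$ of the subsample lies in
$$\{u:h_K(u)-h_{Y'}(u)\le(8R+9)\epsilon\}.$$
This is a union of at most $tk$ sets from the class in Lemma 3. By (F2) and (F3), with probability at least $9/10$, the frequencies of all such unions in the subsample and in $U$ differ by at most $1/4$. In that case, at least half of the indices $i\in U$ satisfy
$$h_{Q'}(u_i)\ge h_K(u_i)-(8R+11)\epsilon\ge c_i-(8R+12)\epsilon,$$
and the iteration is accepted. This holds for any legal answers.

There are at most $\lceil\log_2(1/\beta)\rceil$ accepted iterations, which gives the bounds on the size and on the expected number of calls. By (1), every index removed from $U$ satisfies $h_Q(u_i)\ge h_K(u_i)-(8R+13)\epsilon$. ∎

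**Proof of Proposition 2.** By Proposition 1, $|Q|\le m$. Round $Q$ to $Y'\subset Y$. A fraction at least $1-\alpha/2$ of the sample satisfies $h_K-h_{Y'}\le(8R+15)\epsilon$. Apply (F2) and (F3) to unions of $m$ sets. With probability at least $9/10$, the same inequality holds on a set of $\pi$-probability at least $1-\alpha$. On that set, $h_K-h_Q\le(8R+17)\epsilon$. ∎

### 6.3 Proof of the accuracy lower bound

We prove Proposition 3. First note that $\delta^*(q)\ge\epsilon$ for every $q$. Indeed, the constant answer $0$ is legal for both $K=\{\epsilon e_1\}$ and $K=\{-\epsilon e_1\}$, and no output is valid for both when $\delta<\epsilon$.

Put $M=40t$, and let $J$ be the largest integer with $M^J\le D^{1/40}$. If $J\le16$, then $\log D/\log t=O(1)$, and the preceding bound suffices. We therefore assume $J\ge17$. Then $J\ge c(1+\log D/\log t)$, so it is enough to rule out
$$\delta=\epsilon J/64.$$

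**Parameters.** Set
$$m=\lceil2t\log k\rceil,\qquad s_j=mM^j,\qquad p_j=\frac{\log k}{8s_j}\qquad(j\ge0),$$
$$N=256\,s_{J-1},\qquad P=J/p_{J-1},\qquad A=2/\epsilon.$$
We have $p_j\le1/32$ and
$$N\le20M^J\log k\le20D^{1/20}\le D^{1/16}.$$
Moreover, $N\ge80^{16}$, $J+1\le N$ and $P\le N^2$. Consequently,
$$\sqrt k\ge N^8,\qquad d\ge N+1,\qquad A\ge(J+1)NP.\tag{3}$$

**The polytope.** We work in $\mathbb R\times\mathbb R^N$, padded with zeros to dimension $d$. It is convenient to describe a minimization problem, so we write $V_S(u)=\min_{z\in S}u\cdot z$. Let $L$ be the convex hull of the following points.

- *Hidden points.* For each level $j\in\{0,\dots,J-1\}$, draw $\lceil k^{3/4}\rceil$ independent sets $S\subset\{1,\dots,N\}$. Each index belongs to $S$ independently with probability $p_j$. Include the points $(j,(J/p_j)\mathbf 1_S)$.
- *Public points.* Include $(J,0)$ and $(J,Ae_i)$ for $1\le i\le N$.

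By (3), there are at most $k$ points, each of norm at most $2A$. Hence $K=-(\epsilon/4)L$ is an admissible polytope.

The *decoys* are the points
$$z_{j,H}=(j,J\mathbf 1_{H^c}),\qquad 0\le j<J,\quad|H|=s_j.$$
Let $Z$ consist of the decoys and the public points. The set $Z$ is deterministic.

**Lemma 4 (Decoys are nearly feasible).** *With probability at least $0.99$, for every decoy $z_{j,H}$, some set of level $j$ is disjoint from $H$, and $\operatorname{dist}(z_{j,H},L)\le1$.*

*Proof.* Fix $j$ and $H$. A set of level $j$ avoids $H$ with probability
$$(1-p_j)^{s_j}\ge e^{-2p_js_j}=k^{-1/4}.$$
By (F4), at least $\sqrt k/2$ sets avoid $H$, except with probability $e^{-\sqrt k/8}$.

Condition on which sets avoid $H$, and average their hidden points. The average has first coordinate $j$ and vanishes on $H$. Every other coordinate is an average of independent variables in $[0,P]$ with mean $J$. By Hoeffding's inequality and (3), it differs from $J$ by more than $N^{-1/2}$ with probability at most
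$$2e^{-\sqrt k/(NP^2)}\le2e^{-N^3}.$$
If no coordinate deviates by this much, the average is within distance $1$ of $z_{j,H}$. The total failure probability is at most $J2^N(e^{-\sqrt k/8}+2Ne^{-N^3})<0.01$. ∎

**Lemma 5 (Decoys are nearly optimal).** *Fix $u=(u_0,w)\in\mathbb R\times\mathbb R^N$. With probability at least $1-k^{-t-1}$,*
$$V_Z(u)\le V_L(u)+4u_0^+.$$

*Proof.* Order the indices by nonincreasing value of $w^+$, and let $T_r$ consist of the first $r$ indices. Consider the event that, for every $r\le N$, every level $j$ and every set $S$ of that level,
$$|S\cap T_r|/p_j\ge r-\sqrt{r\,s_{j+1}}.\tag{4}$$
By (F4), each inequality fails with probability at most
$$e^{-p_js_{j+1}/2}=k^{-5t/2}\le k^{-t-3}.$$
There are at most $kN\le k^2$ inequalities, so the event has the required probability. Assume that it holds.

The public points belong to $Z$. It therefore suffices to fix a hidden point $(j,y)$ and find an element of $Z$ whose value exceeds that of $(j,y)$ by at most $4u_0^+$. Put $b=\|w^-\|_\infty$. Since $0\le y_i\le P$,
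$$u\cdot(j,y)\ge ju_0+w^+\cdot y-NPb.\tag{5}$$

*Case 1: $u_0\le NPb$.* Some public point has value $Ju_0-Ab$. By (5) and (3), this exceeds $u\cdot(j,y)$ by at most
$$(J-j)u_0-(A-NP)b\le\big((J+1)NP-A\big)b\le0.$$

*Case 2: $u_0>NPb$.* In particular, $u_0>0$. Let $I\ge2$ be a random integer with $\Pr(I\ge i)=2^{2-i}$ for $i\ge2$, so that $\mathbb EI=3$. Define a random element $(a,y')$ of $Z$ as follows. If $j+I<J$, take the decoy of level $j+I$ with $H=T_{s_{j+I}}$. Otherwise take $(J,0)$. Then $\mathbb Ea\le j+3$ and $y'\ge0$.

We claim that
$$\mathbb E\,y'(T_r)\le y(T_r)\qquad\text{for every }r\le N.\tag{6}$$
We always have $y'(T_r)\le Jr$, and $y'(T_r)=0$ whenever $r\le s_{j+I}$. This proves (6) for $r\le s_{j+2}$. For larger $r$, choose $i\ge3$ with $s_{j+i-1}<r\le s_{j+i}$. Then
$$\sqrt{s_{j+1}/r}\le M^{-(i-2)/2}\le2^{2-i}=\Pr(I\ge i).$$
Together with (4), this gives
$$\mathbb E\,y'(T_r)\le Jr(1-2^{2-i})\le J\big(r-\sqrt{r\,s_{j+1}}\big)\le y(T_r),$$
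which proves (6).

The vector $w^+$ is a nonnegative combination of the vectors $\mathbf 1_{T_r}$. So (6) implies $\mathbb E\,w\cdot y'\le w^+\cdot y$. Using (5) and $NPb<u_0$, we obtain
$$\mathbb E\,u\cdot(a,y')\le(j+3)u_0+w^+\cdot y\le u\cdot(j,y)+4u_0.$$
Some element of $Z$ has value at most this expectation. ∎

**The oracle.** Fix a deterministic minimizer $z(u)$ of $u\cdot z$ over $Z$. The oracle returns $-(\epsilon/4)z(u)$ when this answer is legal, and an exact maximizer over $K$ otherwise. On the events of Lemmas 4 and 5, the first answer is legal. Indeed, its distance to $K$ is at most $\epsilon/4$, and its suboptimality is at most $\epsilon u_0^+\le\epsilon\|u\|$.

**The distribution.** Draw independent uniform indices $i_1,\dots,i_m\in\{1,\dots,N\}$, and put $w=\frac1m\sum_le_{i_l}$. Let $\pi$ be the law of $(1,w)/2$.

The support of $w$ has size at most $s_0$. On the event of Lemma 4, some set of level $0$ avoids it, so $V_L(1,w)=0$ for every possible $w$. Also, for any fixed $H$ with $|H|\le N/256$, a union bound over the draws that fall in $H$ gives
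$$\Pr\big(w(H)\ge1/4\big)\le2^m\,256^{-m/4}=2^{-m}.\tag{7}$$

**Proof of Proposition 3.** Fix the learner's random bits and samples. Simulate it with the answers $-(\epsilon/4)z(u)$, stopping it if it exceeds its budget. This produces at most $k^t$ queries and at most $k^t$ output points, all independent of $L$.

Write each output point as $-(\epsilon/4)z$, and define
$$E_z=\{w:z\cdot(1,w)\le J/8\}.$$
Call $z$ *heavy* if $\Pr(E_z)\ge4\cdot2^{-m}$. For a heavy point, put $\bar w_z=\mathbb E[w\mid E_z]$. These vectors are also independent of $L$.

Apply Lemma 5 to all simulated queries and all vectors $(1,\bar w_z)$. With probability at least $0.99-2/k$, all these events hold together with that of Lemma 4. We show that the learner then fails.

The actual run coincides with the simulation. Recall that $\delta=\epsilon J/64$. A valid output must have $\operatorname{dist}(z,L)\le J/16$ for each of its points. Such a point $\delta$-covers $(1,w)/2$ exactly when $w\in E_z$.

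Suppose that a valid output contains a heavy point $z$. By (7), $\bar w_z(H)\le1/4+1/4$ for every $H$ with $|H|\le s_{J-1}$. Hence every decoy has value at least $J/2$ at $(1,\bar w_z)$, and every public point has value at least $J$. Lemma 5 gives
$$V_L(1,\bar w_z)\ge J/2-4.$$
On the other hand, $z\cdot(1,\bar w_z)\le J/8$ and $\|(1,\bar w_z)\|\le2$, so
$$V_L(1,\bar w_z)\le J/8+2\operatorname{dist}(z,L)\le J/4.$$
These inequalities are incompatible for $J\ge17$.

A valid output thus has no heavy point. It then covers probability at most $4k^t2^{-m}<1/2$, and the learner fails. Averaging over the learner's randomness, there is a fixed $L$ on which its success probability is at most $0.01+2/k<2/3$. ∎

**Proof of Theorem 1.** The lower bound is Proposition 3. For the upper bound, apply Proposition 2 with $\alpha=1/2$ and merging parameter $t'$. Since $\nu\le k+1$, the expected number of calls and the output size are both $k^{O(t')}$. Stop the algorithm at ten times the bound on its expected number of calls. The resulting learner has budget $k^{Ct'}$ and succeeds with probability at least $4/5$.

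Take $t'=\lfloor t/C\rfloor$. For $t\ge t_0$, we have $t'\ge2$ and $\log t'\ge c\log t$. Finally, the assumption on $k$ gives $\log(D\log k)\le2\log D$. ∎

### 6.4 Proof of the Hausdorff bounds

**Proof of Lemma 2.** Generate the directions by normalizing standard Gaussian vectors. Let $E$ be the span of $K$; the case $E=\{0\}$ is immediate. Take a $\delta/8$-net $\mathcal N$ of the unit sphere of $E$, of size at most $(24/\delta)^k$. Set
$$W=\sqrt{2\log(8k)},\qquad T=(16\epsilon\sqrt d+8W)/\delta.$$

For $\theta\in\mathcal N$, decompose a Gaussian vector as $g=a\theta+g'$ with $g'\perp\theta$. Say that $g$ is *aligned* with $\theta$ if
$$a\ge T,\qquad\|g'\|\le2\sqrt d,\qquad\max_j|g'\cdot v_j|\le W.$$
The last two conditions are independent of $a$, and each fails with probability at most $1/4$. Alignment thus has probability at least $e^{-T^2}/2$. With $2e^{T^2}(k\log(24/\delta)+3)$ draws, every $\theta\in\mathcal N$ has an aligned vector, except with probability $e^{-3}$. This number of draws is within the stated bound.

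Let $Q$ $\epsilon$-cover all the directions, and let $Q_0$ be its Euclidean projection onto $K$. Fix $\theta\in\mathcal N$, an aligned vector $g$, and a vertex $v$ maximizing $\theta\cdot v$. Some $z\in Q_0$ satisfies $g\cdot z\ge g\cdot v-2\epsilon\|g\|$. Therefore
$$a\,\theta\cdot(v-z)\le2\epsilon\|g\|+g'\cdot(z-v)\le2\epsilon a+4\epsilon\sqrt d+2W.$$
Dividing by $a$ gives $h_K(\theta)-h_{Q_0}(\theta)\le\delta/2$.

Both support functions are $1$-Lipschitz, so their difference is at most $3\delta/4$ on the unit sphere of $E$. By homogeneity and projection onto $E$, the same bound holds on $\mathbb B$. We conclude using $h_Q\ge h_{Q_0}-\epsilon$ on $\mathbb B$. ∎

**Proof of Proposition 4.** Both bounds use polytopes $K_v=\operatorname{conv}(K_0\cup\{v\})$, where $K_0$ is fixed and $v$ has a symmetric distribution. We arrange that $\operatorname{dist}(v,K_{-v})\ge3\delta$. Then no set is a uniform $\delta$-cover of both $K_v$ and $K_{-v}$.

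The oracle returns a fixed maximizer over $K_0$ whenever this is legal, and $v$ otherwise. Suppose that the first answer is illegal with probability at most $p$ for each fixed query. Simulating the learner on $K_0$ shows that its success probability is at most $1/2+qp$. Hence $q\ge1/(6p)$.

*The noise term.* Take $K_0=[-e_1,e_1]$ and $v=3\delta(0,\xi)/\sqrt{d-1}$, with $\xi$ uniform in $\{\pm1\}^{d-1}$. Then $\operatorname{dist}(v,K_{-v})=3\delta$. The answer from $K_0$ is legal unless $u\cdot v>\epsilon\|u\|$. Hoeffding's inequality gives
$$p\le\exp\big(-\epsilon^2(d-1)/(18\delta^2)\big).$$

*The vertex term.* We use a block construction of the kind used to approximate balls by polytopes with few vertices (see Bárány and Füredi, 1988). Let
$$s=\lfloor1/(9\delta^2)\rfloor\ge4,\qquad b=\lfloor\log_3((k-1)/s)\rfloor.$$
The assumptions give $sb\le d$ and $sb\ge c\log k/\delta^2$.

Split $\mathbb R^{sb}$ into $s$ blocks of dimension $b$. In each block, take a maximal set of unit vectors with pairwise distances at least $1$. By a volume comparison, it has at most $3^b$ elements. By maximality, every unit vector of the block has inner product at least $1/2$ with one of them. Let $K_0$ be the hull of all these vectors, of which there are at most $k-1$. Set
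$$v=\frac{2\xi}{s\sqrt b},\qquad\xi\text{ uniform in }\{\pm1\}^{sb}.$$

We have $\|v\|=2/\sqrt s\le1$, and each block of $v/\|v\|$ has norm $1/\sqrt s$. Thus $h_{K_{-v}}(v/\|v\|)\le1/\sqrt s$, and $\operatorname{dist}(v,K_{-v})\ge1/\sqrt s\ge3\delta$. Each vertex of $K_0$ is a unit vector whose inner product with every other vertex of $K_v$ is at most $1/2$. It is therefore at distance at least $1/2\ge3\delta$ from their hull. This proves the separation claim.

Fix a query $u$, and let $\mu$ be its largest block norm. Then $h_{K_0}(u)\ge\mu/2$. The answer from $K_0$ is exactly optimal unless $u\cdot v>\mu/2$. The squared norm of $u$ on the blocks is at most $s\mu^2$, so Hoeffding's inequality gives
$$p\le e^{-sb/32}\le k^{-c/\delta^2}.$$

For the listing task, suppose that $v$ and $v'$ are both within $\delta$ of a fixed point. Then $\|v-v'\|\le2\delta\le\|v\|/3$, so their sign vectors satisfy $\xi\cdot\xi'\ge sb/2$. By Hoeffding's inequality, a fixed point is within $\delta$ of $v$ with probability at most $e^{-sb/8}$. The same simulation bounds the success probability by $2qe^{-sb/32}$, which proves the claim. ∎

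**Proof of Corollary 1.** Take $t=2$ and $\epsilon'=(8R+13)\epsilon$. The assumption gives $\epsilon'\le\delta/8$ and $\epsilon'^2d\le\log k$. Draw $n=k^{O(1/\delta^2)}$ directions as in Lemma 2, with $\epsilon'$ in place of $\epsilon$. Run Algorithm 2 on them with $\beta=1/(2n)$.

By Proposition 1, the output $\epsilon'$-covers all $n$ directions. It has at most $2k\lceil\log_2(2n)\rceil=O(k\log k/\delta^2)$ points, and the expected number of calls is $k^{O(1/\delta^2)}$. By Lemma 2, it is a uniform $\delta$-cover with probability at least $9/10$. ∎
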